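\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hm}{\mathcal{H}^{\psi}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title[Information and singular default risk]{Information and singular default risk:\\ sharp bounds in a Wiener market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insider trades an asset driven by a Wiener process and a counting process of defaults. We ask how much default risk her information can concentrate on a null set of dates if she is to have an optimal portfolio. We prove that, in every filtration in which a Wiener process is a semimartingale, the variation of its drift is at most twice the Hausdorff measure with gauge $\sqrt{2h\log\log(1/h)}$. On compact sets known in advance the factor two improves to one. For constant non-zero volatility, the martingale condition for optimality transfers both bounds to the default compensator, with an explicit weight. Both constants are sharp, already for constant coefficients, logarithmic utility and Poisson defaults independent of the Wiener process, and for information that leaves the optimal portfolio unchanged. In particular, an optimal portfolio can exist although the insider has no default intensity.
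\end{abstract}

\maketitle

\section{Introduction: The market, the question, the size of the set of default dates}

An investor with private information may regard default as impossible on most dates and as a serious threat on a few. We ask how few these dates can be if her investment problem is to have a solution.

We use the model of Di Nunno and Sjursen \cite{DS}, without their Poisson random measure. On the horizon $[0,T]$ the bond and the stock follow
\begin{align*}
dS_0(t)&=S_0(t)\rho(t)\,dt,\\
d^-S_1(t)&=S_1(t-)\big(\mu(t)\,dt+\sigma(t)\,d^-W(t)+\kappa(t)\,dH(t)\big).
\end{align*}
Under the probability $\Prob$, the process $W$ is a Wiener process in its own filtration, and $d^-$ denotes forward integration. The defaults are counted by $H$, which has unit jumps and $\E[H(T)]<\infty$. The investor's filtration $\G=(\mathcal G_t)$ satisfies the usual conditions. Throughout, $W$, $H$ and the c\`agl\`ad coefficients $\rho,\mu,\sigma,\kappa$ are $\G$-adapted. Trading in the stock ends at a $\G$-stopping time $\tau\le T$.

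A portfolio $\pi$ is the fraction of wealth held in the stock, and $X_\pi$ is the resulting wealth. Admissibility is meant as in \cite[Definition 3.1]{DS}. In particular $\pi$ is c\`agl\`ad and $\G$-adapted, $1+\pi\kappa$ is bounded below by a positive constant, and the forward integral of $\pi\sigma$ exists as a limit in $L^1(\Prob)$. Put
\begin{equation}\label{eq:M}
M_\pi(t)=\int_0^{t\wedge\tau}(\mu-\rho-\pi\sigma^2)\,ds+\int_0^{t\wedge\tau}\sigma\,d^-W+\int_0^{t\wedge\tau}\frac{\kappa}{1+\pi\kappa}\,dH .
\end{equation}
Let $U$ be a utility function with $U'>0$, and let $\pi$ be a local maximum of $\E[U(X_\pi(T))]$ satisfying the integrability assumption $A_{\rm u.i.}$ of \cite{DS}. By \cite[Theorems 3.3 and 4.1]{DS}, $M_\pi$ is then a $\G$-martingale under the probability $\Q_\pi\sim\Prob$ with density proportional to $U'(X_\pi(T))X_\pi(T)$.

Let $\Lambda$ be the $(\Q_\pi,\G)$-compensator of $H$. Theorem 4.3 of \cite{DS} asserts that the default times are totally inaccessible and that $\Lambda$ is absolutely continuous. The argument given there concerns only the continuity of $\Lambda$, and we shall see that absolute continuity can fail. The reason is that $W$ may have a singular drift in $\G$, which pays for the singular default risk.

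\medskip
Our main results say exactly how large this effect can be. Let $\Hm$ be the Hausdorff measure with gauge $\psi(h)=\sqrt{2h\log\log(1/h)}$. Suppose that $\sigma$ does not vanish and that $W(\cdot\wedge\tau)$ is a $\G$-semimartingale, which is automatic in the above setting if $\sigma$ is constant. Then, almost surely,
\begin{equation}\label{eq:intro}
\int_{E\cap[0,\tau]}\frac{|\kappa|}{|\sigma|(1+\pi\kappa)}\,d\Lambda\le 2\,\Hm(E)\qquad\text{for all Borel }E\subset[0,T].
\end{equation}
On a compact set that the investor learns a fixed time in advance, the constant $2$ can be replaced by $1$ (Theorem \ref{thm:default}). Both statements come from bounds on the drift of $W$ that hold for every enlargement preserving its semimartingale property (Theorem \ref{thm:drift}).

Neither constant can be improved. We show this for logarithmic utility in the most classical case: constant coefficients with $\sigma>0$ and $-1<\kappa<0$, and a Poisson process $H$ independent of $W$. On a suitable probability space there is an insider for whom $\Lambda$ is purely singular and \eqref{eq:intro} is an equality on a set carrying $\Lambda$ (Theorem \ref{thm:two}). Another insider receives at time zero a compact set of dimension at most $1/2$ which contains all default dates with probability as close to one as we like, and on which the constant $1$ is nearly reached (Theorem \ref{thm:one}). Both have the same optimal portfolio, and the same expected utility, as an investor who sees only $W$ and $H$.

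\medskip
The martingale condition for an insider's optimum goes back to Biagini and {\O}ksendal \cite{BO}. Salmer\'on, Di Nunno and D'Auria \cite{SDD} relate it to the existence of a default intensity when the filtration is enlarged progressively by the default time. Our filtrations may carry arbitrary further information. Sufficient conditions for absolutely continuous compensators are given in \cite{JMP}, and a default model with a local time as compensator appears in \cite{BBE}. That coarser information can produce an intensity is the theme of Duffie and Lando \cite{DL}.

It is classical that an enlargement of filtration can create a singular drift, see \cite{JY,J}. The standard example comes from Pitman's theorem \cite{Pi}. For later work on enlargement by a process, and for conditions that give an absolutely continuous drift, see \cite{KP,NP}. We know of no earlier sharp bound on the singular drift of a general enlargement. Ours shows that Pitman's example is extremal. The techniques that we borrow are credited where they are used.

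Section 2 proves the bounds on the drift. Section 3 transfers them to the default compensator and constructs the first insider. Section 4 treats information received in advance.

\section{Mathematical framework: Information drifts and Hausdorff measure}

We identify increasing processes with the measures they define, and write $|I|$ for the length of an interval. With $\psi(0)=0$, the function $\psi$ is continuous and increasing on $[0,1/16]$, and
\[
\Hm(E)=\lim_{\delta\downarrow0}\,\inf\Big\{\sum_j\psi(|I_j|):\ E\subset\bigcup_jI_j,\ |I_j|\le\delta\Big\}.
\]
Sets of Hausdorff dimension less than $1/2$ are $\Hm$-null. Sets of finite measure have dimension at most $1/2$, and so are Lebesgue null.

\begin{lemma}\label{lem:perkins}
Let $Y$ be a Wiener process with constant drift and $\bar Y(t)=\max_{s\le t}Y(s)$. Almost surely, $d\bar Y$ is the restriction of $\Hm$ to $\{t:Y(t)=\bar Y(t)\}$.
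\end{lemma}

Indeed, the restriction of $\Hm$ to the zero set of a Wiener process is its local time at zero, normalized as an occupation density. This is due to Taylor and Wendel \cite{TW} up to a constant, and to Perkins \cite{Pe} with the constant. The lemma follows from L\'evy's identity in law and Girsanov's theorem.

\begin{definition}
A random compact set $C\subset[0,T]$ is \emph{announced} if there is a number $\epsilon>0$ such that $\{C\cap[s,t]\neq\emptyset\}\in\mathcal G_{(t-\epsilon)^+}$ for all $0\le s\le t\le T$. If these events belong to $\mathcal G_0$, we say that $C$ is \emph{known at time zero}.
\end{definition}

\begin{theorem}\label{thm:drift}
Let $\Q\sim\Prob$. Suppose that $W(\cdot\wedge\tau)$ is a $\G$-semimartingale, with canonical decomposition $B+A$ under $\Q$, and let $V$ be the variation process of the drift $A$.
\begin{enumerate}
\item Almost surely, $V(E)\le2\,\Hm(E)$ for all Borel sets $E\subset[0,T]$.
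\item If $C$ is announced, then $V(C)\le\Hm(C)$ almost surely.
\end{enumerate}
\end{theorem}

The idea is that a $V$-typical time is ordinary for $W$ when we look backward, and ordinary for $B$ when we look forward. Between two such times both increments are therefore controlled. The behaviour of a Wiener path just before a random time is used in a related way in \cite{BS}, and the covering argument is of the kind introduced in \cite{RT}.

\begin{proof}
The processes $B$, $A$, $V$ are continuous and constant after $\tau$, and $\langle B\rangle(t)=t\wedge\tau$. We first establish three properties of $V$-almost every time.

\emph{Backward increments of $W$.} The set
\[
D=\Big\{(\omega,t):\ t>0,\ \limsup_{h\downarrow0}\frac{|W(t)-W(t-h)|}{\psi(h)}>1\Big\}
\]
is predictable in the filtration of $W$. By the law of the iterated logarithm and Fubini's theorem, its sections are almost surely Lebesgue null. For every bounded $\varphi$ that is predictable in this filtration,
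\[
\int_0^{t\wedge\tau}\varphi\,dW=\int_0^t\varphi\,dB+\int_0^t\varphi\,dA ,
\]
where the left side is the It\^o integral under $\Prob$ in the filtration of $W$, evaluated at $t\wedge\tau$. This is clear for elementary $\varphi$. It extends by the monotone class theorem, because both sides are continuous in probability under bounded pointwise convergence. For $\varphi=\ind_D$ the two stochastic integrals vanish. Hence the process $\int\ind_D\,dA$ vanishes, and so does its variation $\int\ind_D\,dV$.

\emph{Forward increments of $B$.} For $x\ge0$ let $\tau_x=T\wedge\inf\{t:V(t)>x\}$, a $\G$-stopping time. Then $h\mapsto B(\tau_x+h)-B(\tau_x)$ is a continuous local martingale with bracket at most $h$. By time change and the law of the iterated logarithm,
\begin{equation}\label{eq:forward}
\limsup_{h\downarrow0}\frac{|B(t+h)-B(t)|}{\psi(h)}\le1
\end{equation}
holds almost surely at $t=\tau_x$. The measure $V$ is the image of Lebesgue measure on $[0,V(T))$ under $x\mapsto\tau_x$. By Fubini's theorem, almost surely \eqref{eq:forward} holds for $V$-almost every $t$.

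\emph{Increments of $A$.} Parametrizing by arc length, we have $A=\tilde A\circ V$ with $\tilde A$ Lipschitz and $|\tilde A'|=1$ almost everywhere. So for $V$-almost every $t$ the derivative $\tilde A'(V(t))$ exists and equals $\pm1$.

Fix $\eta\in(0,1)$. For $n\ge16$ let $E_n$ be the set of $t\in[1/n,\tau]$ such that, for all $0<h\le1/n$,
\begin{gather*}
|W(t)-W(t-h)|\le(1+\eta)\psi(h),\qquad |B(t+h)-B(t)|\le(1+\eta)\psi(h),\\
|A(t+h)-A(t)|\ge(1-\eta)\big(V(t+h)-V(t)\big).
\end{gather*}
These sets are closed and increasing, and by the above their union almost surely carries $V$. Let $I$ be an interval that meets $E_n$, with $|I|\le1/n$. Let $s\le t$ be the first and last points of $\bar I\cap E_n$. Using the third inequality at $s$ and the first at $t$, we get
\begin{equation}\label{eq:key}
(1-\eta)V(I\cap E_n)\le|A(t)-A(s)|\le(1+\eta)\psi(|I|)+|B(t)-B(s)|.
\end{equation}

\smallskip\noindent\textbf{Part i).} Since $s\in E_n$, the last term in \eqref{eq:key} is at most $(1+\eta)\psi(|I|)$. Summing over covers of $E$ gives
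\[
(1-\eta)V(E\cap E_n)\le2(1+\eta)\Hm(E).
\]
Let $n\to\infty$, and then $\eta\to0$ along a sequence. The exceptional null set does not depend on $E$.

\smallskip\noindent\textbf{Part ii).} Neither measure has atoms. Splitting $[0,T]$, we may therefore assume that $C\subset[u,v]$ with deterministic $u,v$ and $v-u\le\epsilon$. Consider the finite families of relatively open subintervals of $[u,v]$ whose endpoints are rational or belong to $\{u,v\}$. There are countably many, and the event that a given one covers $C$ lies in $\mathcal G_u$. By compactness of $C$ and continuity of $\psi$, these families suffice to compute $\Hm(C)$. Thus $\Hm(C)$ is $\mathcal G_u$-measurable, and on $\{\Hm(C)<\infty\}$ we can select $\mathcal G_u$-measurable covers $\mathcal I_k$, $k\ge16$, of mesh less than $1/k$ with
\[
\sum_{I\in\mathcal I_k}\psi(|I|)\le\Hm(C)+1/k .
\]
By Doob's inequality, the oscillations of $B$ satisfy
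\[
\E_\Q\Big[\sum_{I\in\mathcal I_k}\osc_IB\,\Big|\,\mathcal G_u\Big]\le4\sum_{I\in\mathcal I_k}\sqrt{|I|}\le\frac{4(\Hm(C)+1)}{\sqrt{2\log\log k}} .
\]
So on $\{\Hm(C)<\infty\}$ their sum tends to zero in probability, and almost surely along a subsequence. Summing \eqref{eq:key} over $\mathcal I_k$ and passing to the limit gives $(1-\eta)V(C\cap E_n)\le(1+\eta)\Hm(C)$. We conclude as before.
\end{proof}

\begin{example}
Let $Y$ be a Wiener process. By Pitman's theorem \cite{Pi}, $R=2\bar Y-Y$ is a Bessel process of dimension three, so $W=R-\int ds/R$ is a Wiener process in its own filtration. In the filtration of $Y$ its drift is $2\bar Y-\int ds/R$. By Lemma \ref{lem:perkins}, equality holds in Theorem \ref{thm:drift} i) for every Borel subset of $\{Y=\bar Y\}\cap[0,T]$.
\end{example}

\section{Optimal portfolios: bounds on the default compensator}

\begin{theorem}\label{thm:default}
Let $\pi$ be admissible and let $M_\pi$ be a $\G$-local martingale under some $\Q\sim\Prob$. Suppose that $\sigma$ is a non-zero constant, or more generally that $\sigma$ does not vanish and $W(\cdot\wedge\tau)$ is a $\G$-semimartingale. Let $\Lambda$ be the $(\Q,\G)$-compensator of $H$, and put
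\[
w=\frac{|\kappa|}{|\sigma|(1+\pi\kappa)}\,\ind_{[0,\tau]} .
\]
\begin{enumerate}
\item Almost surely, $\int_Ew\,d\Lambda\le2\,\Hm(E)$ for all Borel sets $E\subset[0,T]$.
\item If $C$ is announced, then $\int_Cw\,d\Lambda\le\Hm(C)$ almost surely.
\item Let $D$ be a $\G$-predictable set whose sections are almost surely $\Hm$-null, for instance of dimension less than $1/2$. Then almost surely no default with $\kappa\ne0$ occurs in $D\cap[0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\sigma$ is constant, then $\sigma W(\cdot\wedge\tau)$ differs from $M_\pi$ by an adapted process of finite variation. So in both cases Theorem \ref{thm:drift} applies, and the forward integral in \eqref{eq:M} is an It\^o integral, its integrand being adapted and c\`agl\`ad \cite{RV}. The predictable finite variation part of $M_\pi$ must vanish:
\[
(\mu-\rho-\pi\sigma^2)\,dt+\sigma\,dA+\frac{\kappa}{1+\pi\kappa}\,d\Lambda=0\qquad\text{on }[0,\tau].
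\]
Hence $w\,d\Lambda$ and $dV$ agree on all Lebesgue null sets, in particular on all sets of finite $\Hm$-measure. Parts i) and ii) follow from Theorem \ref{thm:drift}. For iii), note that $\E_\Q[\int\ind_Dw\,dH]=\E_\Q[\int\ind_Dw\,d\Lambda]=0$.
\end{proof}

\subsection{An extremal example with logarithmic utility}

By the \emph{Poisson market} we mean the following special case. The coefficients are constant, with $\sigma>0$ and $-1<\kappa<0$. The process $H$ is Poisson with rate $\lambda>0$ and independent of $W$. Finally $\tau=T$ and $U=\log$, so that $\Q_\pi=\Prob$.

Let $\pi^*$ be the unique solution in $(-\infty,1/|\kappa|)$ of
\[
\mu-\rho-\sigma^2\pi+\frac{\lambda\kappa}{1+\pi\kappa}=0 .
\]
This is the portfolio found in \cite[Section 3.1]{DS} for an investor who observes $W$ and $H$. Set
\[
a=\frac{\sigma(1+\pi^*\kappa)}{|\kappa|},\qquad b=\frac\lambda a,\qquad M(t)=W(t)+bt-\frac{H(t)}a .
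\]
Then $M_{\pi^*}=\sigma M$. We call a filtration \emph{neutral} if $W$ and $H$ are adapted to it and $M$ is a martingale in it under $\Prob$. The filtration generated by $W$ and $H$ is neutral.

\begin{lemma}\label{lem:neutral}
In the Poisson market with a neutral filtration $\G$, the portfolio $\pi^*$ maximizes $\E[\log X_\pi(T)]$ over all admissible portfolios and satisfies $A_{\rm u.i.}$.
\end{lemma}

\begin{proof}
The process $W$ is a $\G$-semimartingale, so the forward integrals in the wealth are It\^o integrals. By It\^o's formula, $X_\pi/X_{\pi^*}$ is the stochastic exponential of $\int\sigma(\pi-\pi^*)\,dM$, a positive local martingale. Hence
\[
\E\big[\log(X_\pi(T)/X_{\pi^*}(T))\big]\le\E\big[X_\pi(T)/X_{\pi^*}(T)\big]-1\le0 .
\]
For $U=\log$, assumption $A_{\rm u.i.}$ requires two things. The first is $\E[\log X_{\pi^*}(T)]<\infty$, which is clear. The second is that, for bounded admissible $\beta$, the derivatives $\partial_y\log X_{\pi^*+y\beta}(T)$ be uniformly integrable for small $|y|$. They are dominated by a constant multiple of $1+H(T)+|\int_0^T\beta\,d^-W|$, which is integrable.
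\end{proof}

For a neutral filtration, Theorem \ref{thm:default} reads
\begin{equation}\label{eq:poisson}
\Lambda(E)\le2a\,\Hm(E)\ \text{ for Borel }E,\qquad \Lambda(C)\le a\,\Hm(C)\ \text{ for announced }C .
\end{equation}

\begin{theorem}\label{thm:two}
For any values of its parameters, the Poisson market can be realized on a space carrying a neutral filtration $\G$ and a $\G$-predictable set $\mathcal Z$ such that, almost surely,
\[
\Lambda(E)=2a\,\Hm(E\cap\mathcal Z)\qquad\text{for all Borel }E\subset[0,T].
\]
In particular $\Lambda$ is purely singular, and $\E[\Lambda(T)]=\lambda T>0$.
\end{theorem}

By Lemma \ref{lem:neutral}, this example satisfies the hypotheses of \cite[Theorem 4.3]{DS}, so the absolute continuity asserted there fails.

The insider will observe a distance to default $R\ge0$. It is reflected at zero, defaults occur only there, and after each default it restarts from an exponential law. The parameters are chosen so that $R(t)$ is independent of the history of $(W,H)$ up to $t$. This is a version with defaults of the Brownian Burke theorem \cite{HW,OY}, in the spirit of \cite{RP}. We verify it with an exponential martingale of the type used in \cite{KW}.

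\begin{proof}
\textbf{Construction.} Put $\gamma=2a$ and $c=(b+\gamma)/2$, so that $b\gamma/2=\lambda$. Take a Wiener process $B$, exponential variables $\xi_0,\xi_1,\dots$ of rate $b$, and exponential variables $e_1,e_2,\dots$ of rate $\gamma$, all independent. Define
\begin{gather*}
Y(t)=ct-B(t),\qquad x_0=0,\qquad x_{n+1}=x_n+\xi_n+e_{n+1},\\
O=\bigcup_{n\ge0}[x_n+\xi_n,x_{n+1}),\qquad T_n=\inf\{t:Y(t)=x_n\}.
\end{gather*}
Let $\ell(t)$ be the Lebesgue measure of $O\cap[0,\bar Y(t)]$, and set
\[
H(t)=\sum_{n\ge1}\ind_{\{T_n\le t\}},\qquad R(t)=\sum_{n=0}^{H(t)}\xi_n+\ell(t)-Y(t),\qquad W(t)=B(t)+2\ell(t)-bt .
\]
On $[T_n,T_{n+1})$ we have $R=\max(x_n+\xi_n,\bar Y)-Y$. So $R\ge0$, and $R(T_n-)=0$, $R(T_n)=\xi_n$ for $n\ge1$. Moreover $\{R=0\}=\{Y=\bar Y\in O\}$. By Lemma \ref{lem:perkins}, $d\ell=\ind_O(\bar Y)\,d\bar Y$ is the restriction of $\Hm$ to this set. It is also the restriction to $\mathcal Z=\{t>0:R(t-)=0\}$, which differs from it by countably many points. Note that $\E[\ell(t)]\le ct+\sqrt t$.

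Let $\G$ be the augmented filtration of $(B,R)$. Then $H,\ell,W$ are adapted, $\mathcal Z$ is predictable, and $B$ is a $\G$-Wiener process. Given $B,\xi_0,\dots,\xi_n,e_1,\dots,e_n$, the time $T_{n+1}$ has survival function
\[
t\mapsto\exp\big(-\gamma(\bar Y(t)-x_n-\xi_n)^+\big),
\]
and $\xi_{n+1}$ is independent of it. By the formula for the compensator of a marked point process \cite[Theorem III.1.33]{JS}, the process $(T_n,\xi_n)_{n\ge1}$ has compensator
\begin{equation}\label{eq:comp}
\gamma\,d\ell(t)\;be^{-bx}dx
\end{equation}
in its own filtration enlarged at time zero by $(B,\xi_0)$. That filtration contains $\G$, and $\ell$ is continuous and $\G$-adapted. So \eqref{eq:comp} is also the $\G$-compensator.

Thus $\Lambda=2a\ell$ has the required form, and $M=B-(H-\Lambda)/a$ is a $\G$-martingale. It remains to identify the law of $(W,H)$.

\smallskip\noindent\textbf{The law of the noises.} For $\operatorname{Re}p\ge0$ put $g(p)=b/(b+p)$. Let $s\ge0$, and let $\zeta$ be a bounded complex $\mathcal G_s$-measurable variable such that
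\begin{equation}\label{eq:hyp}
\E[\zeta e^{-pR(s)}]=\E[\zeta]\,g(p)\qquad\text{whenever }\operatorname{Re}p\ge0 .
\end{equation}
For real $u,v$ put
\[
\Xi(t)=e^{iu(W(s+t)-W(s))+iv(H(s+t)-H(s))},\qquad\chi=-\tfrac12u^2+\lambda(e^{iv}-1).
\]
We claim that
\begin{equation}\label{eq:claim}
\E\big[\zeta\,\Xi(t)\,e^{-pR(s+t)}\big]=\E[\zeta]\,e^{\chi t}g(p),\qquad t\ge0 .
\end{equation}
For $q>0$ define
\[
\Phi(p)=\E\int_0^\infty e^{-qt}\zeta\,\Xi(t)e^{-pR(s+t)}\,dt,\qquad\Theta=\E\int_0^\infty e^{-qt}\zeta\,\Xi(t)\,d\ell(s+t).
\]
Apply It\^o's formula to $e^{-qt}\zeta\,\Xi(t)e^{-pR(s+t)}$, using \eqref{eq:comp} and the fact that $d\ell$ is carried by $\{R=0\}$. The integrands are bounded and $\E[\ell(t)]$ grows at most linearly, so the martingale terms have mean zero. We obtain
\begin{equation}\label{eq:laplace}
\big(q-D(p)\big)\Phi(p)-K(p)\,\Theta=\E[\zeta]\,g(p),
\end{equation}
where
\[
D(p)=\tfrac12(iu-p)^2+cp-iub,\qquad K(p)=2iu-p+\gamma\big(e^{iv}g(p)-1\big).
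\]
Our choice of $c$ and $\gamma$ gives
\[
D(p)-\chi+\frac{b\,K(p)}{2g(p)}=\tfrac12p^2+cp+\lambda-\tfrac12(p+b)(p+\gamma)=0 .
\]
Therefore \eqref{eq:laplace} is also satisfied by
\[
\Phi_0(p)=\frac{\E[\zeta]\,g(p)}{q-\chi},\qquad\Theta_0=\frac{\E[\zeta]\,b}{2(q-\chi)} .
\]
The quadratic equation $D(p)=q$ has a root $p_q$ with $p_q/\sqrt{2q}\to1$ as $q\to\infty$. For large $q$ we have $\operatorname{Re}p_q>0$ and $|K(p_q)|\ge|p_q|-2|u|-2\gamma>0$. Evaluating \eqref{eq:laplace} at $p_q$ shows that $\Theta=\Theta_0$. For each fixed $p$ it follows that $\Phi(p)=\Phi_0(p)$ for all large $q$. Uniqueness of Laplace transforms and right continuity give \eqref{eq:claim}.

By \eqref{eq:claim}, the variable $\zeta\,\Xi(t)$ satisfies \eqref{eq:hyp} at time $s+t$. We may therefore iterate, starting from $s=0$ and $\zeta=1$. This shows that $(W,H)$ has independent stationary increments with exponent $\chi$. So $W$ is a Wiener process and $H$ is an independent Poisson process of rate $\lambda$.
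\end{proof}

\section{On default dates known in advance}

We now show that the second bound in \eqref{eq:poisson} is sharp, even for sets known at time zero.

\begin{theorem}\label{thm:one}
Let $0<\alpha<1$. For any values of its parameters, the Poisson market can be realized on a space carrying a neutral filtration $\G$ and a compact set $C$, known at time zero, such that
\[
\alpha\lambda T\le\E[\Lambda(C)]\le a\,\E[\Hm(C)]\le\alpha^{-2}\lambda T .
\]
In particular $C$ has dimension at most $1/2$, and it contains all default dates in $[0,T]$ with probability at least $1-(1-\alpha)\lambda T$.
\end{theorem}

We shall repeatedly point out to the investor short intervals $I$ on which $W$ has a drift of total size nearly $\psi(|I|)$, and defaults are correspondingly more likely. The obstacle is that the default intensity must remain non-negative when no interval is pointed out. It is overcome by spreading the candidates over many scales, so that their truncated likelihood ratios average to one. Such truncations are familiar from the detection of signals in Gaussian noise, see \cite{I}, and \cite{DM} for a related problem in continuous time.

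For an interval $J=(t_0,t_0+\delta]$ and $n\ge2$, let $\mathcal D_k(J)$ be the partition of $J$ into $2^k$ equal intervals, open on the left, and let $\mathcal D(J)=\bigcup_{k=1}^n\mathcal D_k(J)$. Given a Wiener process $B$ and $I\in\mathcal D(J)$, put
\[
\vartheta_I=\alpha\sqrt{\frac{2\log n}{|I|}},\qquad Z_I(t)=\exp\Big(\vartheta_I\big(B(t)-B(\inf I)\big)-\tfrac12\vartheta_I^2(t-\inf I)\Big),\quad t\in\bar I .
\]

\begin{lemma}\label{lem:scales}
Fix $\alpha,\eta\in(0,1)$. For all large $n$ there are stopping times $r_I\in\bar I$, $I\in\mathcal D(J)$, such that $Z_I\le n^\alpha$ on $[\inf I,r_I]$ and the process
\[
F(t)=\frac1n\sum_{I\in\mathcal D(J):\ t\in I}Z_I(t)\ind_{\{t\le r_I\}},\qquad t\in J,
\]
satisfies $F\le1+\eta$ and $\E|F(t)-1|\le\varepsilon_n$ for all $t\in J$. Here $\varepsilon_n\to0$, and neither $\varepsilon_n$ nor the required size of $n$ depends on $J$.
\end{lemma}

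\begin{proof}
Let $s_I$ be the first time in $\bar I$ at which $Z_I=n^\alpha$, or $\sup I$ if there is none. For $t\in I\in\mathcal D_k(J)$ put $\bar Z_k(t)=Z_I(t\wedge s_I)$. Let $F_0=0$ and $F_k=(\bar Z_1+\dots+\bar Z_k)/n$. Each $\bar Z_k(t)$ has mean one and is at most $n^\alpha$.

Let $j\le k$ and $t\in I\subset I'$, with $I\in\mathcal D_k(J)$ and $I'\in\mathcal D_j(J)$. The It\^o isometry gives
\begin{align*}
\operatorname{Cov}\big(\bar Z_j(t),\bar Z_k(t)\big)&=\E\int_{\inf I}^t\vartheta_{I'}\vartheta_IZ_{I'}(s)Z_I(s)\ind_{\{s\le s_I\wedge s_{I'}\}}\,ds\\
&\le n^\alpha\vartheta_{I'}\vartheta_I|I|\le2^{-(k-j)/2}\,2n^\alpha\log n .
\end{align*}
Summing, we find that for all $k\le n$ and $t\in J$,
\begin{equation}\label{eq:var}
\E[F_k(t)]=k/n,\qquad\operatorname{Var}F_k(t)\le12\,n^{\alpha-1}\log n .
\end{equation}
For $I\in\mathcal D_k(J)$, the process $F_{k-1}$ is continuous on $I$. We define
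\[
r_I=s_I\wedge\inf\{t\in I:F_{k-1}(t)\ge1+\eta/2\}.
\]
If $F(t)>0$, let $k$ be the finest level that contributes to it. Then
\[
F(t)\le F_{k-1}(t)+n^{\alpha-1}\le1+\eta/2+n^{\alpha-1},
\]
which is at most $1+\eta$ for large $n$.

Next let $d\Prob_I=Z_I(\sup I)\,d\Prob$. Under $\Prob_I$, the process $B$ has drift $\vartheta_I$ on $I$, and its law before $I$ is unchanged. We claim that $\Prob_I(r_I<\sup I)\to0$ uniformly in $I$. There are two ways to stop early.

First, with a $\Prob_I$-Wiener process $B'$,
\[
\sup_I\log Z_I\le\alpha^2\log n+\alpha\sqrt{2\log n}\,\max_{[0,1]}B' .
\]
Since $\alpha^2<\alpha$, this reaches $\alpha\log n$ with vanishing probability.

Second, \eqref{eq:var} also holds for the right limit of $F_{k-1}$ at $\inf I$, which has the same law under $\Prob$ and $\Prob_I$. So this limit exceeds $1+\eta/4$ with vanishing probability. On $I$ we have $dF_{k-1}=y\,dB$, where
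\[
0\le y\le n^{\alpha-1}\vartheta_I\sum_{i\ge1}2^{-i/2}\le3n^{\alpha-1}\vartheta_I .
\]
Under $\Prob_I$, the drift of $F_{k-1}$ over $I$ is thus at most $6n^{\alpha-1}\log n$, and its bracket is at most $18n^{2\alpha-2}\log n$. Hence it rises by $\eta/4$ with vanishing probability. The claim follows.

Since $\E[Z_I(t)\ind_{\{t\le r_I\}}]=\Prob_I(t\le r_I)$, we get $\E[F(t)]\to1$ uniformly. Finally $F\le F_n$, so
\[
\E|F(t)-1|\le1-\E[F(t)]+\E|F_n(t)-1| .
\]
The right side tends to zero uniformly, by \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We work on a space carrying $W$, $H$ and an independent sequence of independent uniform variables. By a \emph{stage} we mean a triple $(\K,\varphi,\Gamma)$ with the following properties.
\begin{itemize}
\item[(a)] $\K$ is a neutral filtration, obtained from that of $(W,H)$ by adding at time zero a variable with finitely many values. In $\K$, the process $H$ has a predictable intensity $af$.
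\item[(b)] $\varphi\ge0$ is a function of time and of the added variable. The set $\Gamma\subset\{\varphi>0\}$ is $\K$-predictable, and $f=\varphi$ on $\Gamma$.
\item[(c)] On each cell of a sufficiently fine deterministic dyadic partition of $(0,T]$, the function $\varphi$ is constant and $\ind_\Gamma$ is non-increasing.
\end{itemize}
In particular $\varphi$ takes finitely many values. To a stage we attach the numbers
\[
u=\E\int_0^T\varphi\,dt,\qquad v=\E\int_0^T\varphi\ind_\Gamma\,dt .
\]
At the initial stage nothing is added, $\varphi=f=b$, $\Gamma=(0,T]$ and $u=v=bT$.

\smallskip\noindent\textbf{A new signal.} Consider a stage with $u\le bT$ and $v>\alpha bT$. Choose $\eta\in(0,1)$ with $(1-\eta)v>\alpha bT$. Put $\tilde H=H-a\int f\,dt$. Then
\[
B(t)=W(t)+bt-\int_0^tf\,ds=M(t)+\tilde H(t)/a
\]
is a $\K$-Wiener process, by L\'evy's characterization. For large $n$, split $(0,T]$ into cells $J$ of length $\delta=T4^{-n}$, and apply Lemma \ref{lem:scales} to $B$ on each cell. Write $\varphi_J$ for the value of $\varphi$ on $J$. For $I\in\mathcal D(J)$ define
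\[
\Gamma_I=\{t\in I\cap\Gamma:\ t\le r_I,\ H(t-)=H(\inf J)\},\qquad q_I=\frac{(1-\eta)\varphi_J}{n\,\vartheta_I}.
\]
The set $\Gamma_I$ is predictable, and it is a possibly empty initial segment of $I$. Let $L_I$ be the positive local martingale given by
\[
dL_I=L_I(t-)\,\vartheta_I\ind_{\Gamma_I}\big(dB+\varphi^{-1}d\tilde H\big),\qquad L_I(0)=1 .
\]
Since $f=\varphi$ on $\Gamma_I$ and $M=B-\tilde H/a$, we have
\begin{gather}
d\langle L_I,M\rangle=L_I(t-)\,\vartheta_I\ind_{\Gamma_I}(1-f/\varphi)\,dt=0,\label{eq:orth}\\
L_I(t-)=Z_I(t)\,e^{-a\vartheta_I(t-\inf I)}\qquad\text{for }t\in\Gamma_I .\label{eq:L}
\end{gather}

We check that $\sum_{I\in\mathcal D(J)}q_IL_I$ stays below one. Before the first default in $J$ it is at most
\[
n^\alpha\sum_{I\in\mathcal D(J)}q_I=O\big(n^\alpha\sqrt\delta\,2^{n/2}\big)=O\big(n^\alpha2^{-n/2}\big).
\]
At that default, say at time $t$, it jumps by at most $(1-\eta)F(t)\le1-\eta^2$, by \eqref{eq:L}. Afterwards it is constant. So for large $n$ the processes
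\[
p_J^I=q_IL_I\quad(I\in\mathcal D(J)),\qquad p_J^\emptyset=1-\sum_{I\in\mathcal D(J)}q_IL_I
\]
are $[0,1]$-valued $\K$-martingales with sum one, which vary only on $J$.

Using a fresh uniform variable, draw $\zeta=(\zeta_J)_J$, with $\zeta_J\in\mathcal D(J)\cup\{\emptyset\}$, according to
\[
\Prob(\zeta=z\mid\mathcal K_T)=p^z(T),\qquad p^z=\prod_Jp_J^{z_J}.
\]
The factors vary on disjoint intervals, so $p^z$ is a martingale. Let $\K'$ be $\K$ enlarged at time zero by $\zeta$. When $\Prob(\zeta=z)>0$, the measure $\Prob(\,\cdot\mid\zeta=z)$ has $\K$-density process $p^z/\Prob(\zeta=z)$. By Girsanov's theorem \cite[Theorem III.3.11]{JS}, a $\K$-martingale $X$ with bounded jumps therefore has the $\K'$-drift
\[
\int\frac{d\langle X,p^z\rangle}{p^z(t-)}\qquad\text{on }\{\zeta=z\}.
\]
This is the usual formula for enlargement by a partition \cite{J}.

For $X=M$ the drift vanishes by \eqref{eq:orth}. As $\sup_{t\le T}|M(t)|$ is integrable, $\K'$ is neutral. For $X=\tilde H$ the drift is absolutely continuous, and it has density $a\vartheta_I$ on $\Gamma_I$ when $\zeta_J=I$. Hence
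\[
\varphi'=\sum_{J:\ \zeta_J\neq\emptyset}(\varphi_J+\vartheta_{\zeta_J})\ind_{\zeta_J},\qquad\Gamma'=\bigcup_{J:\ \zeta_J\neq\emptyset}\Gamma_{\zeta_J}
\]
define a new stage $(\K',\varphi',\Gamma')$. Since $q_I=0$ when $\varphi_J=0$, we have $\{\varphi'>0\}\subset\{\varphi>0\}$ almost surely.

\smallskip\noindent\textbf{Estimates for the new stage.} We have $\Prob(\zeta_J=I\mid\mathcal K_0)=q_I$ and $\sum_{I\in\mathcal D(J)}|I|=n\delta$. So for large $n$,
\[
u'=\E\sum_{J,I}q_I(\varphi_J+\vartheta_I)|I|\le(1-\eta)\Big(1+\frac{\max\varphi}{\min_I\vartheta_I}\Big)u\le bT .
\]
By \eqref{eq:L}, the bound $\vartheta_I|I|\le\sqrt{2\delta\log n}$ and Lemma \ref{lem:scales},
\begin{align*}
v'&\ge\sum_{J,I}\E\int_Iq_I\vartheta_IL_I(t)\ind_{\Gamma_I}\,dt\\
&\ge(1-\eta)e^{-a\sqrt{2\delta\log n}}\sum_J\E\int_J\varphi\,F\,\ind_\Gamma\ind_{\{H(t-)=H(\inf J)\}}\,dt\\
&\ge(1-\eta)e^{-a\sqrt{2\delta\log n}}\big(v-T(\varepsilon_n+\lambda\delta)\max\varphi\big).
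\end{align*}
This exceeds $\alpha bT$ for large $n$. Finally, all the intervals satisfy $T8^{-n}\le|I|\le\delta$, so $\log\log(1/|I|)\le\log n+O(1)$. For large $n$ this gives $\vartheta_I|I|\ge\alpha^2\psi(|I|)$, and hence
\begin{equation}\label{eq:cover}
\E\sum_{J:\ \zeta_J\ne\emptyset}\psi(|\zeta_J|)\le\alpha^{-2}u'\le\alpha^{-2}bT .
\end{equation}

\smallskip\noindent\textbf{Passage to the limit.} Iterating, with $n$ tending to infinity, we obtain stages $(\K^j,\varphi_j,\Gamma^j)$ with $u_j\le bT$ and $v_j>\alpha bT$. Let $\G$ be the usual augmentation of the filtration generated by all the $\K^j$. The process $M$ is right continuous and is a martingale in each of these increasing filtrations. So $\G$ is neutral.

Let $C_j$ be the closure of $\{\varphi_j>0\}$ and $C=\bigcap_jC_j$. The $C_j$ are compact and decreasing, so $C$ meets a closed interval exactly when all of them do. Thus $C$ is known at time zero. Each $C_j$, $j\ge1$, is the union of the closures of the selected intervals, whose mesh tends to zero. Fatou's lemma and \eqref{eq:cover} give
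\[
a\,\E[\Hm(C)]\le\alpha^{-2}abT=\alpha^{-2}\lambda T .
\]
On the other hand, $C_j$ is $\K^j$-predictable and contains $\Gamma^j$, so $\E[\int\ind_{C_j}dH]\ge av_j>\alpha\lambda T$. By dominated convergence,
\[
\E[\Lambda(C)]=\E\int_0^T\ind_C\,dH\ge\alpha\lambda T .
\]
The middle inequality of the theorem follows from \eqref{eq:poisson}. The expected number of defaults in $[0,T]\setminus C$ is at most $(1-\alpha)\lambda T$, which gives the last assertion.
\end{proof}

This investor knows the dangerous dates in advance, but learns how dangerous they are only as time passes. Our last result shows that this is unavoidable. It also identifies a case in which the absolute continuity asserted in \cite{DS} does hold.

\begin{theorem}
In the Poisson market with a neutral filtration $\G$, let $m$ be a $\mathcal G_0$-measurable random measure on $[0,T]$ with $m\le\Lambda$. Then $m(dt)\le\lambda\,dt$ almost surely. In particular, if the whole process $\Lambda$ is $\mathcal G_0$-measurable, then $\Lambda(t)=\lambda t$.
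\end{theorem}

\begin{proof}
Put $B=M+(H-\Lambda)/a$. Then $W(t)=B(t)+\Lambda(t)/a-bt$ is the canonical decomposition of a continuous semimartingale. So $B$ is a $\G$-Wiener process, independent of $\mathcal G_0$. For $I=(s,t]$ and $x>0$,
\[
e^{x^2|I|/2+xb|I|}=\E\big[e^{x(W(t)-W(s)+b|I|)}\big]\ge e^{x^2|I|/2}\,\E\big[e^{xm(I)/a}\big].
\]
Letting $x\to\infty$ gives $m(I)\le ab|I|=\lambda|I|$ almost surely. Applying this to the dyadic intervals proves the first assertion. The second follows since $\E[\Lambda(T)]=\lambda T$.
\end{proof}

\end{document}
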